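\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}

\title{A Short Proof of Fast Subspace Convergence\\
for Sketch-and-Project in Gaussian Process Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process (GP) inference rests on large, badly conditioned linear systems.
Rathore et al.\ stated that tail-averaged sketch-and-project, with blocks drawn from a determinantal point process (DPP), recovers the top $\ell$ components of the posterior mean at the rate $8\phi/t$, where $\phi$ is a smoothed condition number, and eventually at a linear rate.
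We give a short proof from one telescoping sum and one determinant identity.
It yields both rates with their original constants, for all parameters, when the expectation includes the draw of the observations from the GP prior.
For fixed observations it yields the same bound unless both $\phi<1/3$ and $t<2/\phi$.
Some exception is unavoidable: in that range we show that the bound can fail for DPP blocks, whatever constant replaces $8$.
A small change to the sampler removes the exception, at the price of either the constant $30$ or twice the blocksize.
\end{abstract}

\section{Introduction}

Computing the posterior mean of a Gaussian process from $n$ observations means solving a dense $n\times n$ system.
For large $n$ this is done iteratively, and the usual guarantees degrade with the condition number of the kernel matrix.
\citet{rathore} proposed a way around this.
Their main theorem says that sketch-and-project \citep{gower}, with DPP blocks and tail averaging, converges along the leading spectral directions at a rate that does not involve the condition number.

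Their proof bounds the second moment of a projected step, unrolls two coupled recursions, sums the correlations between all pairs of iterates, and splits into cases according to a spectral gap.
It also imports an estimate for the expected projection that was proved by majorization \citep{dy}.
None of these steps turns out to be needed.

This paper makes three contributions.
\begin{enumerate}
\item We prove the convergence bound from two elementary lemmas, one of which is the DPP estimate itself (Theorem~\ref{thm:main}).
The whole proof is in Appendices~\ref{app:pd} and~\ref{app:gp}.
The only result we import is the running time of a DPP sampler.
\item The theorem of \citet{rathore} assumes that the observations come from the prior, while its proof treats them as fixed.
We show that the distinction matters.
For fixed observations, their distribution can violate the bound in the range that Theorem~\ref{thm:main} leaves out (Proposition~\ref{prop:counter}).
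\item We give a modified sampler that works for all fixed observations and all parameters, with a larger constant or larger blocks (Theorem~\ref{thm:repair}).
\end{enumerate}

\section{GP Regression and Inference}

Let $k$ be a kernel with reproducing kernel Hilbert space $\Hc$, let $X$ be a list of $n$ inputs, and put $K=k(X,X)$.
Let $\lambda\ge0$ be the likelihood variance.
We assume that $A=K+\lambda I$ is invertible and denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_n>0$.
Under the zero-mean GP prior the observations have law $y\sim\mathcal N(0,A)$, and the posterior mean is
\[
m_n=k(\cdot,X)w_\star,\qquad w_\star=A^{-1}y .
\]
The \emph{spectral basis functions} \citep{lin} are the orthonormal functions $u^{(1)},u^{(2)},\dots\in\Hc$ that successively maximize $\|u(X)\|$.
We write $\proj_\ell$ for the orthogonal projection onto the span of the first $\ell$ of them, and $\|y\|_{A^{-1}}^2=y^\top A^{-1}y$.

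\section{Sketch-and-Project for GP Inference}

\subsection{Sketch-and-project}

The method starts at $w_0=0$.
At step $s$ it draws a block $B=B_s\subseteq[n]$, independently from a fixed distribution, and solves the equations in that block:
\begin{equation}\label{eq:sap}
w_{s+1}=w_s-I_B^\top A_{BB}^{-1}I_B\,(Aw_s-y).
\end{equation}
Here $I_B$ consists of the rows of the identity indexed by $B$.
For even $t\ge2$, the tail-averaged estimate and its error are\footnote{Our upper bounds use only that the average runs over at least $t/2$ consecutive iterates, each of index at least $t/2$. They therefore hold for odd $t$ under any such rounding.}
\[
\bar w_t=\frac2t\sum_{s=t/2}^{t-1}w_s,\qquad
\hat m_t=k(\cdot,X)\bar w_t,\qquad
\err_t=\big\|\proj_\ell(\hat m_t)-\proj_\ell(m_n)\big\|_{\Hc}^2 .
\]
The distribution $q$-DPP$(A)$ gives each $q$-element set $B$ a probability proportional to $\det A_{BB}$.

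\subsection{Fast convergence along the top-$\ell$ subspace}

\begin{definition}[Smoothed condition number \citep{rathore}]
Let $\phi(b,j)=\frac1b\sum_{i>b}\lambda_i/\lambda_j$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\ell\in[n]$, $1\le b\le n/2$ and $\phi=\phi(b,\ell)$.
Draw the blocks from $2b$-DPP$(A)$, which takes $\tilde O(nb^2)$ preprocessing time (Remark~\ref{rem:sampler}).
Then
\begin{equation}\label{eq:main}
\E\,\err_t\le\min\left\{\frac{8\phi}{t},\ \Big(1-\frac1{2\phi(b,n)}\Big)^{t/2}\right\}\|y\|_{A^{-1}}^2
\end{equation}
in each of the following settings.
\begin{enumerate}
\item[(a)] The vector $y$ is drawn from the GP prior, and $\E$ averages over the blocks and over $y$ given $\|y\|_{A^{-1}}$.
There is no restriction on $\phi$ or $t$.
\item[(b)] The vector $y$ is fixed and arbitrary, and $\phi\ge1/3$ or $t\ge2/\phi$.
\end{enumerate}
Moreover, for every fixed $y$, and with no restriction on $\phi$ or $t$,
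\begin{equation}\label{eq:always}
\E\,\err_t\le\min\left\{\frac{2(1+\phi)}{t},\ \Big(1-\frac1{\phi(b,n)}\Big)^{t/2}\right\}\|y\|_{A^{-1}}^2 .
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the one in the main theorem of \citet{rathore}.
For $\phi>1/3$, inequality \eqref{eq:always} improves both of its terms.
It also gives the condition number-free rate $O(1/t)$ whenever $\phi=O(1)$.

\begin{remark}[Sampling]\label{rem:sampler}
\citet[Theorem~3 and Corollary~7]{alv} show the following for an $n\times n$ positive semidefinite matrix.
After $\tilde O(nq^{\omega-1})$ preprocessing, one can draw independent samples within total variation distance $n^{-O(1)}$ of its $q$-DPP, in time $\tilde O(q^\omega)$ each.
Here $\omega\le3$ is the matrix multiplication exponent.
As in \citep{rathore}, the inequalities refer to the exact DPP.
Since $\err_t\le\|y\|^2_{A^{-1}}$ always holds, a sampling error of $\delta$ per block adds at most $t\delta\|y\|^2_{A^{-1}}$ to them.
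\end{remark}

\subsection{Fixed observations and small $\phi$}

\citet{rathore} argue for \eqref{eq:main} with $y$ fixed, with $2b$-DPP blocks, and with no condition on $\phi$ or $t$.
That statement is false.

\begin{proposition}\label{prop:counter}
For every even $t\ge2$ and every $C>0$ there are a kernel matrix $K$, parameters $\lambda=1$ and $\ell=b=n/3$, and a nonempty open set of vectors $y$ for which $2b$-DPP$(A)$ blocks give
\[
\E\,\err_t>\frac{C\,\phi(b,\ell)}{t}\,\|y\|_{A^{-1}}^2 .
\]
\end{proposition}

The step that fails in their proof concerns the eigenvalues $p_1\ge\dots\ge p_n$ of the expected projection.
It bounds $p_j(1-p_j)$ by $p_\ell(1-p_\ell)$ for $j>\ell$, which need not hold when $p_\ell>1/2$.
The bound can be restored by adding a random number of adaptively chosen indices to a DPP block.

\begin{theorem}\label{thm:repair}
Let $1\le b\le n/2$.
There are two block distributions, depending only on $A$ and $b$, such that for every fixed $y$, every $\ell$ and every $t$:
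\begin{enumerate}
\item[(a)] the first has blocks of size at most $2b$ and satisfies \eqref{eq:main} with $30$ in place of $8$;
\item[(b)] the second has blocks of size less than $4b$ and satisfies \eqref{eq:main} as written.
\end{enumerate}
Drawing a block takes one DPP sample of size at most $2b$ and $O(nb^2)$ further operations.
\end{theorem}

\begin{remark}[What is not proved]
The headline statement in \citep{rathore} asks only for \emph{some} efficiently constructed distribution on sets of size $2b$.
Proposition~\ref{prop:counter} rules out the one used there.
We do not know whether another one attains the constant $8$ for fixed $y$ when $\phi<1/3$ and $t<2/\phi$.
In that range, Theorem~\ref{thm:repair} falls short by a constant factor, either in the bound or in the blocksize.
\end{remark}

\section{Conclusion}

The two-phase convergence of tail-averaged sketch-and-project follows from Pythagoras' theorem and a comparison of principal minors in two bases.
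The same argument locates the limit of the result.
When $\phi$ is small, the averaged sampling noise of DPP blocks is guaranteed to be of order $\phi/t$ for observations drawn from the prior, but not for the worst ones.
It remains open whether a sampler with blocks of size exactly $2b$ achieves \eqref{eq:main} in all cases.

\appendix

\section{Related Work}

\subsection{Averaged sketch-and-project}

The telescoping sum in Lemma~\ref{lem:avg} is standard, and so are parts (i) and (ii) of that lemma.
Rates of order $1/t$ for averages of sketch-and-project iterates appear in \citet{lr}.
The closest result is the averaged-iterate bound of \citet[Section~2.4]{dd}, which is part (ii) for a full average.
Together with the DPP estimate of \citep{dy}, their argument gives the term $2(1+\phi)/t$ in \eqref{eq:always}, but not a bound that vanishes with $\phi$.
Part (iii) supplies that.
It uses a split into drift and martingale noise, as is usual in the analysis of averaged stochastic approximation \citep{pj}.

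\subsection{Determinantal and adaptive sampling}

The formula for the expected projection of a fixed-size DPP is due to \citet{rk}; see \citep{mdk} for DPPs of random size.
\citet{dy} bounded its eigenvalues by Schur concavity.
Lemma~\ref{lem:dpp} reproves the formula and slightly sharpens their bound by an exchange of indices, in the style of the counting arguments for volume sampling in \citep{drvw}.

The example behind Proposition~\ref{prop:counter} is a kernel version of a simplex design padded with zero rows.
\citet{rhee} use that design to attain the worst-case covariance of volume-sampled least squares, and \citet{dwh} gave a related lower bound earlier.

Following volume sampling by residual-weighted sampling is an idea of \citep{drvw,dv}, and \citet{lok} use residual-weighted blocks in coordinate descent.
The bound on the expected residual trace in Lemma~\ref{lem:repair} is known \citep{gs}.
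Stopping after a uniformly random number of steps is the familiar random-iterate device; we apply it inside a single block.

\section{Proofs of the Main Results}

\subsection{Overview of the analysis}

Let $a_i$ be the $i$th column of $A^{1/2}$.
The orthogonal projection onto the span of $\{a_i:i\in B\}$ is
\[
\Pi_B=A^{1/2}I_B^\top A_{BB}^{-1}I_BA^{1/2}.
\]
With $\Delta_s=A^{1/2}(w_s-w_\star)$ and $\Pi_s=\Pi_{B_s}$, the update \eqref{eq:sap} becomes
\[
\Delta_{s+1}=(I-\Pi_s)\Delta_s,\qquad \|\Delta_0\|=\|y\|_{A^{-1}} .
\]
By homogeneity we take $\|\Delta_0\|=1$.
Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$ for $\lambda_1,\dots,\lambda_n$, and set
\[
Q=\sum_{j\le\ell}v_jv_j^\top,\qquad
T=\sum_{i>b}\lambda_i,\qquad
P=\E\,\Pi_B,\qquad
h=\frac t2,\qquad
\bar\Delta=\frac1h\sum_{s=h}^{2h-1}\Delta_s .
\]
The goal is to bound $\E\|Q\bar\Delta\|^2$.
Step $s$ lowers the squared error by $\Delta_s^\top P\Delta_s$ on average, and these decrements sum to at most $1$.
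Lemma~\ref{lem:avg} charges the error of the average to this sum.
Lemma~\ref{lem:dpp} shows that $P$ is large on the range of $Q$.

\subsection{Convergence for positive-definite matrices}\label{app:pd}

Theorem~\ref{thm:main} needs the first lemma only for $r=b$.

\begin{lemma}[Expected projection]\label{lem:dpp}
Let $1\le r\le n-b$ and $B\sim(b+r)$-DPP$(A)$.
Then $P=\sum_jp_jv_jv_j^\top$, where
\[
\lambda_j(1-p_j)\le\frac Tr\,p_j
\qquad\text{and}\qquad
\frac{r\lambda_n}{T}\le p_j\le1 .
\]
\end{lemma}

\begin{proof}
Fix $z=\sum_jz_jv_j$ and let $x=A^{1/2}z$.
The sum of the principal minors of order $b+r$ of $A+xx^\top$ is, up to sign, a coefficient of the characteristic polynomial.
We may therefore compute it both in the standard basis and in the basis $(v_j)$.
Write $\lambda^J=\prod_{j\in J}\lambda_j$.
The matrix determinant lemma gives
\[
\sum_{|B|=b+r}\det(A_{BB})\,\big(1+z^\top\Pi_Bz\big)
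=\sum_{|J|=b+r}\lambda^J\Big(1+\sum_{j\in J}z_j^2\Big).
\]
Taking $z=0$ shows that the two families of weights have the same total.
Hence $z^\top Pz=\sum_jp_jz_j^2$, where $p_j=\Pr[j\in J]$ for a random $(b+r)$-set $J$ with probabilities proportional to $\lambda^J$.

Every $(b+r)$-set contains at least $r$ indices $i>b$.
In a set $J\not\ni j$, exchange such an index for $j$, and call the result $J'$.
Since $\lambda_j\lambda^J=\lambda_i\lambda^{J'}$,
\[
r\lambda_j\sum_{J\not\ni j}\lambda^J
\le\sum_{J\not\ni j}\ \sum_{i\in J,\ i>b}\lambda_j\lambda^J
=\sum_{J'\ni j}\lambda^{J'}\sum_{i\notin J',\ i>b}\lambda_i
\le(T-r\lambda_n)\sum_{J'\ni j}\lambda^{J'} .
\]
Thus $\lambda_j(1-p_j)\le(T/r-\lambda_n)p_j$.
This gives the first claim, and the second follows from $\lambda_j\ge\lambda_n$.
\end{proof}

\begin{lemma}[Tail averages]\label{lem:avg}
Let the blocks be i.i.d.\ from any distribution, and let $\Delta_0$ be a unit vector independent of them.
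\begin{enumerate}
\item[(i)] If $P\succeq\rho I$ with $\rho\ge0$, then $\E\|\bar\Delta\|^2\le(1-\rho)^h$.
\item[(ii)] $\E\,\bar\Delta^\top P\bar\Delta\le1/h$.
\item[(iii)] If $(I-P)Q(I-P)\preceq\alpha P$, and $\E\|Q\Delta_s\|^2\le\beta$ for all $s\ge1$, then
\[
\E\|Q\bar\Delta\|^2\le\frac1h\Big(\sqrt\alpha+\sqrt{\min\{\beta,1/h\}}\Big)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Pythagoras' theorem and the independence of $\Pi_s$ and $\Delta_s$,
\[
d_s:=\E\,\Delta_s^\top P\Delta_s=\E\|\Pi_s\Delta_s\|^2=\E\|\Delta_s\|^2-\E\|\Delta_{s+1}\|^2,
\qquad\text{so}\qquad\sum_{s\ge0}d_s\le1 .
\]
If $P\succeq\rho I$, the identity gives $\E\|\Delta_s\|^2\le(1-\rho)^s$.
Parts (i) and (ii) now follow by convexity.

For (iii), put $\xi_s=(P-\Pi_s)\Delta_s$.
Then $\Delta_{s+1}=(I-P)\Delta_s+\xi_s$, and so
\[
Q\bar\Delta=\frac1h\sum_{s=h-1}^{2h-2}Q(I-P)\Delta_s+\frac1h\sum_{s=h-1}^{2h-2}Q\xi_s .
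\]
By convexity, the first term has second moment at most $\frac\alpha h\sum_sd_s\le\alpha/h$.

Given the past, $Q\xi_s$ is the centered version of $Q\Delta_{s+1}$, and also of $-Q\Pi_s\Delta_s$.
Centering cannot increase a second moment, so $\E\|Q\xi_s\|^2\le\min\{\beta,d_s\}$.
The $Q\xi_s$ are martingale differences, so the second term has second moment at most $\min\{h\beta,1\}/h^2$.
The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\subsection{Posterior mean inference for GPs}\label{app:gp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functions $u^{(j)}$ are right singular vectors of the evaluation map $u\mapsto u(X)$, and this map composed with its adjoint is $K$.
So we may choose the $v_j$ to satisfy $u^{(j)}(X)=\sqrt{\lambda_j-\lambda}\;v_j$.
By the reproducing property,
\begin{equation}\label{eq:reduce}
\err_t=\sum_{j\le\ell}(\lambda_j-\lambda)\big(v_j^\top(\bar w_t-w_\star)\big)^2\le\|Q\bar\Delta\|^2 .
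\end{equation}
Lemma~\ref{lem:dpp} with $r=b$ gives $p_j\ge1/\phi(b,n)$ for all $j$, and $1-p_j\le\phi p_j$ for $j\le\ell$.
Therefore
\[
P\succeq I/\phi(b,n),\qquad Q\preceq(1+\phi)P,\qquad (I-P)Q(I-P)\preceq\phi P .
\]
The first two inequalities and Lemma~\ref{lem:avg}(i),(ii) prove \eqref{eq:always}.
This implies the linear rate in \eqref{eq:main} in both settings.
It also implies the rate $8\phi/t$ when $\phi\ge1/3$.

In the remaining cases we apply Lemma~\ref{lem:avg}(iii) with $\alpha=\phi$.
It gives $4\phi/h=8\phi/t$ as soon as $\min\{\beta,1/h\}\le\phi$.
If $t\ge2/\phi$, this holds with $\beta=1$, which completes (b).

In (a), the vector $A^{-1/2}y$ is standard Gaussian.
After conditioning on its norm and rescaling, $\E\,\Delta_0\Delta_0^\top=I/n$.
Write $\Delta_{s+1}=(I-\Pi_s)M\Delta_0$, where $M$ is a product of projections, so that $MM^\top\preceq I$.
Averaging first over $\Delta_0$,
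\[
\E\|Q\Delta_{s+1}\|^2=\frac1n\,\E\|Q(I-\Pi_s)M\|_F^2\le\frac1n\,\tr\big(Q(I-P)\big)\le\phi .
\]
So we may take $\beta=\phi$.
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Fix an integer $d>2^{h+1}hC$, and let $\ell=b=d$, $n=3d$ and $S=\{1,\dots,d+1\}$.
Let $y$ be the unit vector with entries $1/\sqrt{d+1}$ on $S$ and $0$ elsewhere.
Let $Q$ be the orthogonal projection onto the vectors that are supported on $S$ and orthogonal to $y$.
Take $K=LQ$ and $\lambda=1$.
Then $Q$ is the top-$\ell$ projection of $A=I+LQ$, and
\[
\phi=\frac2{L+1},\qquad \Delta_0=-y,\qquad \err_t=\frac L{L+1}\|Q\bar\Delta\|^2 .
\]
All limits below are taken as $L\to\infty$.
For $i\in S$, with $e_i$ the $i$th coordinate vector,
\[
A^{-1/2}e_i=\frac{y}{\sqrt{d+1}}+\frac{Qe_i}{\sqrt{L+1}},\qquad\|Qe_i\|^2=\frac d{d+1}.
\]
Hence $(A^{-1})_{ii}\to1/(d+1)$.
Also, the unit vector $g_i$ along $A^{-1/2}e_i$ satisfies $g_i\to y$ and $L\|Qg_i\|^2\to d$.

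There are $\binom{2d-1}{d-1}$ blocks that contain $S$, each with determinant $(L+1)^d$.
For each $i\in S$, the same number $\binom{2d-1}{d}$ of blocks meet $S$ in $S\setminus\{i\}$, each with determinant $(L+1)^d(A^{-1})_{ii}$.
All other determinants are $O(L^{d-1})$.
So a block contains $S$ with probability tending to $1/2$, and misses exactly one index of $S$ with probability tending to $1/2$.

Since $A$ is block diagonal, every $\Delta_s$ is supported on $S$.
A block that contains $S$ sends the error to zero.
A block that misses only $i$ projects it onto $g_i$, because $g_i\perp a_j$ for all $j\ne i$.

Consider the event that $B_0,\dots,B_{h-1}$ each miss exactly one index of $S$ and that $B_h\supseteq S$.
Its probability tends to $2^{-h-1}$.
On this event $\bar\Delta=\Delta_h/h$, and $\Delta_h=\gamma g_i$ for some $i\in S$, where $|\gamma|\to1$ because every $g_j\to y$.
Consequently
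\[
\liminf L\,\E\,\err_t\ \ge\ \frac d{2^{h+1}h^2}\ >\ \frac Ch\ =\ \lim L\,\frac{C\phi}t .
\]
The claimed inequality thus holds for large $L$.
By continuity, it holds on a neighborhood of $y$.
\end{proof}

\subsection{A sampler for all right-hand sides}

Fix integers $1\le r\le b$ and $q\ge1$.
Draw $B^0\sim(b+r)$-DPP$(A)$, and put
\[
c_i=(I-\Pi_{B^0})a_i,\qquad\tau=\sum_i\|c_i\|^2 .
\]
If $\tau=0$, return $B^0$.
Otherwise draw $i_1,i_2,\dots$ independently with probabilities $\|c_i\|^2/\tau$, and let $B^j=B^0\cup\{i_1,\dots,i_j\}$.
Return $B=B^N$, where $N$ is independent and uniform on $\{0,\dots,q-1\}$.
The numbers $\|c_i\|^2=A_{ii}-A_{iB^0}A_{B^0B^0}^{-1}A_{B^0i}$ take $O(nb^2)$ operations to compute.

\begin{lemma}\label{lem:repair}
For every $\Delta_0$ of norm one, this distribution satisfies the hypotheses of Lemma~\ref{lem:avg} with
\[
\rho=\frac{r}{b\,\phi(b,n)},\qquad\alpha=\frac br\,\phi,\qquad\beta=\frac{b+r}{q}\,\alpha .
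\]
\end{lemma}

\begin{proof}
Let $\mu=T/r$, so that $\alpha=\mu/\lambda_\ell$.
Let $P_0=\E\,\Pi_{B^0}$, with eigenvalues $p_j$.
Since $B\supseteq B^0$, we have $P\succeq P_0$.
Lemma~\ref{lem:dpp} then gives $P\succeq\rho I$, and also
\[
0\preceq G:=P^{-1}-I\preceq P_0^{-1}-I\preceq\mu A^{-1}.
\]
The eigenvalues of $A^{1/2}GA^{1/2}$ therefore lie in $[0,\mu]$, which gives $GAG\preceq\mu G$.
Multiplying by $P$ on both sides yields $(I-P)A(I-P)\preceq\mu(P-P^2)\preceq\mu P$.
As $Q\preceq A/\lambda_\ell$, the hypothesis on $\alpha$ follows.

For $\beta$, fix a vector $z$ and condition on $B^0$.
If $\tau=0$, then $\Pi_B=I$ and the step leaves no error.
Otherwise let $f_j=(I-\Pi_{B^j})z$.
For $i=i_{j+1}$, the range of $\Pi_{B^{j+1}}$ contains $c_i$, so
\[
\|f_j\|^2-\|f_{j+1}\|^2=\|\Pi_{B^{j+1}}f_j\|^2\ge\frac{\langle f_j,c_i\rangle^2}{\|c_i\|^2}.
\]
We have $\langle f_j,c_i\rangle=\langle f_j,a_i\rangle$ for every $i$, because $\Pi_{B^0}f_j=0$.
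The mean of the right side over $i_{j+1}$ is therefore $f_j^\top Af_j/\tau$.
Summing over $j<q$ gives
\[
\E\big[f_N^\top Af_N\mid B^0\big]\le\frac\tau q\,\|z\|^2 .
\]
By Lemma~\ref{lem:dpp},
\[
\E\,\tau=\sum_j\lambda_j(1-p_j)\le\mu\,\tr P_0=\mu(b+r).
\]
Using $Q\preceq A/\lambda_\ell$ once more, we get $\E\|Q(I-\Pi_B)z\|^2\le\beta\|z\|^2$.
Now take $z=\Delta_{s-1}$, which has norm at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
The blocks have size at most $b+r+q-1$.
We combine \eqref{eq:reduce} with Lemmas~\ref{lem:avg} and~\ref{lem:repair}.

For (a), take $r=\lceil b/2\rceil$ and $q=\lfloor b/2\rfloor+1$.
The size is at most $2b$, and $\rho\ge1/(2\phi(b,n))$, $\alpha\le2\phi$, $\beta\le6\phi$.
The sublinear bound is at most $2(\sqrt2+\sqrt6)^2\phi/t<30\phi/t$.

For (b), take $r=b$ and $q=2b$.
The size is at most $4b-1$, and $\rho=1/\phi(b,n)$, $\alpha=\beta=\phi$.
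The sublinear bound is at most $8\phi/t$.
\end{proof}

\end{document}
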